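# How Much Better Do Deep Residual Networks Generalize than Feedforward Networks of Any Depth? — A Weight Decay Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep residual networks (ResNets) often reach test errors that feedforward networks (FFNets) do not reach at any depth. We prove such an advantage outside the kernel regime, when both architectures have unrestricted width and minimize the squared loss with weight decay. We give a task with $d$ channels and $O(\log d)$ positions that all sufficiently deep convolutional ResNets learn from $\mathrm{poly}(d)$ samples. Convolutional FFNets need $d^{\Omega(\log d)}$ samples, at every depth and every regularization strength. This gap is optimal: on such inputs, FFNets learn from $d^{O(\log d)}$ samples whatever deep ResNets learn from polynomially many. Without weight sharing, both results persist, and no superpolynomial gap exists in the other direction. If both architectures also use average pooling, the separation on longer inputs becomes exponential in a power of $d$. The results are unconditional. They concern minimizers of the training objective and make no claim about gradient descent.

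## 1 Introduction

Skip connections are part of nearly every very deep network in use. When He et al. [1] introduced ResNets, they observed two things. First, FFNets deteriorate beyond a moderate depth. Second, ResNets keep improving, and overtake the best FFNet. A theory of skip connections should account for both observations.

One line of work uses the neural tangent kernel (NTK) [2]. Huang, Wang, Tao and Zhao [3] show that the NTK of an FFNet degenerates as the depth grows, whereas that of a ResNet does not. This addresses the first observation. However, their limiting ResNet kernel equals the kernel of a one-block network, and they leave the benefit of depth open. Later work shows that, at each fixed depth, the two architectures induce essentially the same function space as a shallow network [4, 5].

A second line goes beyond kernels. Allen-Zhu and Li [6] separate ResNets from kernel methods, and Daniely [7] shows that layerwise training of ResNets learns deep hierarchies. Neither work gives a lower bound for FFNets that learn features.

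A third line studies the norm of the weights. Norms control generalization for FFNets [8, 9] and for ResNets [10]. Weight decay creates low-rank bottlenecks in very deep FFNets [11] and convolutional networks [12], and it can do so in ResNets too [13]. These results do not say whether one architecture needs more data than the other.

We compare the sample complexities of the two architectures under the same learning rule, allowing the FFNet its best depth and regularization strength. For inputs with $d$ channels and $O(\log d)$ positions, we prove the following.

* ResNets learn from $\mathrm{poly}(d)$ samples a task for which FFNets of every depth need $d^{\Omega(\log d)}$ samples (Theorem 1).
* Removing the skip connections never costs more than this (Theorem 2).
* In locally connected and fully connected networks, adding skip connections increases the sample complexity at most polynomially (Theorem 3).

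With pooling and longer inputs, the gap grows to $\mathrm{poly}(d)$ against $2^{\Omega(d^{1/4})}$ (Theorem 4). To our knowledge, these are the first superpolynomial separations in sample complexity between ResNets and FFNets of every depth. Both separations use local connectivity.

The mechanism is the cost of keeping information. A ResNet keeps $d$ bits at no cost while it computes something else. An FFNet pays a power of $d$, in the product of its layer norms, for each layer through which it carries them. Memorizing the training set has only polynomial cost. The FFNet therefore memorizes until the sample is very large.

The closest earlier work is that of Parkinson, Ongie, Willett, Shamir and Srebro [14], who separate depth two from depth three under weight decay. We use their framework and their idea of comparing the cost of the target with the cost of memorization. We also use a ResNet construction of Boix-Adserà [13].

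**Notations.** We write $\sigma(t)=\max(t,0)$, and $\bar f$ for $f$ clipped to $[-1,1]$. The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The base of $\log$ is 2. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $0<\epsilon\le 1/2$.

## 2 Background

**Local Layers.** An input has $p$ sites arranged on the cycle $\mathbb Z_p$, and site $j$ holds $x[j]\in\{0,1\}^d$. Hidden vectors are also divided among the sites, with any finite number of units at each. A matrix $W$ is *local* if each unit reads only its own site and the adjacent sites. We consider two types of network, and always compare networks of the same type.

* *Locally connected.* All allowed entries are free, and $\|W\|$ denotes $\|W\|_F$. The case $p=1$ is the fully connected network.
* *Convolutional* ($p\ge3$). All sites share one filter and one bias vector, and $\|W\|$ denotes the Frobenius norm of the filter.

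Let $(\kappa,\nu)=(1,1)$ for the first type and $(\kappa,\nu)=(\sqrt3,p)$ for the second. Then
$$\|W\|_{\rm op}\le\kappa\|W\|,\qquad \|W\|_F^2=\nu\|W\|^2 .$$

**Feedforward Networks.** An FFNet of depth $L$ has local matrices $W_1,\dots,W_L$ and computes
$$x_0=x,\qquad x_\ell=\sigma(W_\ell x_{\ell-1}+b_\ell),\qquad f(x)=v^\top x_L[0]+b .$$

**Residual Networks.** A ResNet of depth $L$ computes
$$x_0=Ax,\qquad x_\ell=x_{\ell-1}+\alpha\,\sigma(W_\ell x_{\ell-1}+b_\ell),\qquad f(x)=v^\top x_L[0]+b,$$
where $A$ acts on each site separately and $\alpha=L^{-1/2}$. This is block (2) of [3], with biases and with their scaling $\gamma=1/2$. Appendix B.3 extends Theorem 1 to blocks with two matrices.

**Pooling.** Let $(Pu)[j]=(u[j-1]+u[j]+u[j+1])/3$. A *pooled* convolutional network applies $P$ to the whole right side of the recursion for each $x_\ell$, $\ell\ge1$. Networks are unpooled unless we say otherwise.

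**Weight Decay.** A *task* is a distribution of pairs $(x,y)$ with $|y|\le1$. The *risk* of $f$ is $\mathbb E(\bar f(x)-y)^2$. Let $\|\theta\|^2$ be the sum of the squared norms of $A$ (if present), the $W_\ell$ and $v$. Biases are not penalized. For $\lambda>0$, the objective is
$$J(\theta)=\frac1n\sum_{i=1}^n\big(f(x^{(i)})-y^{(i)}\big)^2+\lambda\|\theta\|^2 .$$

**Definition 1.** A network is *trained* if $J(\theta)\le\inf J+\lambda$, where the infimum is over networks of the same architecture and depth, and of all widths. An architecture, with a given depth and $\lambda$, *learns a task to accuracy $\epsilon$ from $N$ samples* if the following holds for each $n\ge N$: with probability at least $9/10$ over $n$ i.i.d. examples, every trained network has risk at most $\epsilon$.

Trained networks always exist, and every global minimizer is trained. If $\theta^*$ minimizes the first term of $J$, then every trained network satisfies
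$$\|\theta\|^2\le\|\theta^*\|^2+1. \tag{1}$$

## 3 Weight Norms of Deep Networks

This section describes what each architecture can do with a given norm. Complete proofs of all statements are in the appendix. Propositions 1, 2 and 4 also hold with pooling.

### 3.1 Feedforward Networks

Define the *gain* of an FFNet by
$$B(\theta)=\kappa\|v\|\prod_{\ell=1}^L\big(\kappa\|W_\ell\|\big).$$
By the balancing argument of [8], weight decay controls the gain uniformly in the depth.

**Proposition 1.** Suppose that an FFNet with gain at most $B^*$, where $B^*\ge1$, minimizes the training loss among FFNets of depth $L$. Then every trained FFNet of depth $L$ has gain at most $5B^*$, for every $\lambda$.

The next proposition shows that the loss of resolution multiplies across layers, while the retained information only adds.

**Proposition 2.** Let $\tau>0$ and $k\le L$, and let the input range over a subset of a ball of radius $r$. Then the states $x_k$ of an FFNet can be covered by at most $\exp(Ck\nu/\tau^2)$ balls of radius
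$$r\,\tau^k\prod_{\ell\le k}\big(\kappa\|W_\ell\|\big).$$

### 3.2 Residual Networks

A ResNet can run computations in which each step has access to all earlier results.

**Definition 2.** A *program* is a sequence
$$u_0=x,\qquad u_t=\sigma\big(T_t(u_0,\dots,u_{t-1})+c_t\big),\quad t=1,\dots,K,$$
where each $T_t$ is a local matrix of the type under consideration and $u_K[0]$ is a scalar. Its output is $u_K[0]-1$. Its *weight* is $\Lambda=dp\prod_t(2+\|T_t\|)$.

If each step has all its units at one site, then copying its weights to every site gives a convolutional program with the same weight and output.

**Proposition 3.** For every $L\ge C\log\Lambda$, a program of weight $\Lambda$ is computed exactly, on all real inputs, by a ResNet of depth $L$ with $\|\theta\|\le C\log\Lambda$. The first $\lceil L/2\rceil$ blocks can be taken to be zero.

**Proposition 4.** Let $R\ge1$. With probability at least $19/20$, every ResNet with $\|\theta\|\le R$, of any depth and width, has risk at most
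$$\frac1n\sum_i\big(\bar f(x^{(i)})-y^{(i)}\big)^2+e^{CR}\sqrt{dp/n}.$$

Proposition 3 is a quantitative form of the construction in [13]. Proposition 4 is in the spirit of the depth-independent bounds of [10].

## 4 Feedforward vs. Residual Networks at Every Depth

### 4.1 The Separation

Let $d=2s$ and $D=\lfloor p/2\rfloor$. In the *pointer task*, a table $z\in\{0,1\}^s$ and a pointer $a\in\{1,\dots,s\}$ are independent and uniform. We set
$$x[0]=(z,0),\qquad x[D]=(0,e_a),\qquad y=2z_a-1,$$
where $e_a$ is a standard basis vector, and all other sites are zero. This is the index function of communication complexity [15]. Related tasks serve as benchmarks in [16].

**Theorem 1.** Let $1000\le p\le d^{1/4}$. For either type of network, the pointer task has the following properties.

(a) Let $Q=2^pd/\epsilon$. ResNets of every depth $L\ge C\log Q$, with any $0<\lambda\le c\epsilon/\log^2Q$, learn it to accuracy $\epsilon$ from $Q^C$ samples.

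(b) Let $n\le d^{p/1000}$. With probability at least $1-2^{-d/4}$, simultaneously for all depths and all $\lambda>0$, every trained FFNet has risk at least $1-Cd^{-1/8}$.

*Proof Sketch.* The ResNet moves the single number $a$ to site 0 while the table waits in the skip path. In an FFNet, the table cannot meet the pointer during the first $k=\lfloor p/10\rfloor$ layers. By Proposition 2, these layers retain only $O(d^{3/4})$ bits of the table at resolution $d^{-\Omega(k)}$. A useful FFNet therefore needs gain $d^{\Omega(p)}$. A trained one has gain $\mathrm{poly}(n,d)$, because that suffices to memorize the sample. ∎

The zero predictor has risk 1, so the FFNets in (b) learn almost nothing. This remains true if the depth and $\lambda$ are chosen using the test error. For $p=\lceil\log d\rceil$ and large $d$, the two sample complexities are $\mathrm{poly}(d)$ and $d^{\Omega(\log d)}$. Depth is also necessary for the ResNet, since fewer than $D$ blocks cannot see the pointer.

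**Remark 1.** The proof applies unchanged if all widths are capped at any $m\ge C(n+d)$ units per site.

### 4.2 The Cost of Removing Skip Connections

The next two theorems hold for every task. In both, $Q=2^pnd/\epsilon$.

**Theorem 2.** For either type of network, suppose that some ResNet of depth at least $C\log Q$, trained on some sample of size $n$, has risk at most $\epsilon$. Then FFNets of some depth $K=O(\log Q)$ learn the task to accuracy $2\epsilon$ from
$$(d\log Q)^{C\log Q}$$
samples. The depth $K$ and the parameter $\lambda$ depend only on $d$, $Q$ and $\epsilon$.

*Proof Sketch.* A trained ResNet has norm $O(\log Q)$. Its block outputs solve a triangular fixed-point system. Updating all of them in parallel, as in [17], converges in $O(\log Q)$ rounds, whatever the depth of the ResNet. Each round is one feedforward layer of norm $\mathrm{poly}(d,\log Q)$. ∎

Fix $\epsilon$ and take $\log d\le p\le d^{1/4}$. ResNets then learn the pointer task from $n=2^{Cp}$ samples, while FFNets need $n^{\Omega(\log d)}$. By Theorem 2, $n^{O(\log d)}$ samples suffice for every task on these inputs that deep ResNets learn from $n$ samples. Thus **the worst-case cost of removing skip connections is exactly $n\mapsto n^{\Theta(\log d)}$** in this range.

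### 4.3 The Cost of Adding Skip Connections

**Theorem 3.** For locally connected networks, including fully connected ones, suppose that some FFNet of any depth, trained on some sample of size $n$, has risk at most $\epsilon$. Then ResNets of every depth $L\ge C\log Q$, with $\lambda=c\epsilon/\log^2Q$, learn the task to accuracy $2\epsilon$ from $Q^C$ samples.

*Proof Sketch.* Simulating every layer would cost exponentially in the depth of the FFNet. However, after $O(\log Q)$ layers, Proposition 2 leaves only $\mathrm{poly}(Q)$ distinguishable states. We simulate these layers and replace all the others by a lookup table. ∎

### 4.4 Networks with Pooling

The factor $2^p$ in Theorem 1(a) pays for moving the pointer. Pooling moves it without weights, and the gap then widens.

**Theorem 4.** Let $1000\le p\le d^{1/4}$. Pooled ResNets of every depth $L\ge Cp^2\log(d/\epsilon)$, with $\lambda=c\epsilon/\log^2d$, learn the pointer task to accuracy $2\epsilon$ from $(d/\epsilon)^C$ samples. Theorem 1(b) holds unchanged for pooled FFNets.

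For $p=\lfloor d^{1/4}\rfloor$, pooled FFNets of every depth therefore need $2^{\Omega(d^{1/4})}$ samples.

## 5 Discussion

In the kernel analysis of [3], skip connections prevent depth from doing harm. Under weight decay, they also let depth help. For locally connected networks with $p=\Theta(\log d)$, Theorems 1 and 3 show that deep ResNets learn strictly more tasks from polynomially many samples than FFNets of all depths together.

We analyze near-global minimizers of overparameterized networks under the squared loss. Whether gradient descent shows the same gap remains open, as does Theorem 3 with shared filters.

For fully connected networks, Theorems 2 and 3 apply, but we prove no separation. There is a known kind of obstacle [18]. Every target in $\mathsf{TC}^0$ is computed by an FFNet of constant depth and polynomial norm, so Lemma 2 below makes it learnable from polynomially many samples. A superpolynomial fully connected separation, by a target with polynomial-size circuits, would thus prove $\mathsf{P/poly}\not\subseteq\mathsf{TC}^0$.

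## A Proofs of the Propositions

### A.1 Notation and Standard Facts

For a fixed sample and independent uniform signs $\xi_i$, let
$$\mathrm{Rad}(\mathcal G)=\mathbb E_\xi\sup_{g\in\mathcal G}\frac1n\sum_i\xi_ig(x^{(i)}).$$
We use four standard facts, the first from [19] and the others from [20].

* **Sudakov's inequality.** A bounded set $S\subset\mathbb R^m$ is covered by at most $\exp(Cw^2/r^2)$ balls of radius $r$, where $w=\mathbb E\sup_{u\in S}g^\top u$ and $g$ is standard Gaussian.
* **Massart's lemma.** For $M$ vectors $w$ of norm at most $r$, we have $\mathbb E\max_w w^\top\xi\le r\sqrt{2\ln M}$.
* **Contraction.** Applying a $K$-Lipschitz function at each sample point multiplies $\mathrm{Rad}$ by at most $K$.
* **Uniform convergence.** For a class of losses with values in $[0,4]$, with probability at least $19/20$, every expected loss exceeds its empirical mean by at most $2\,\mathbb E\,\mathrm{Rad}+C/\sqrt n$.

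### A.2 Proof of Proposition 1

By the homogeneity of $\sigma$, we can rescale the layers and biases of the given network so that its $L+1$ weight norms are equal. This changes neither its function nor its gain. (A network of gain zero is constant, and we set all its weights to zero.) The result satisfies $\kappa^2\|\theta^*\|^2\le(L+1)(B^*)^{2/(L+1)}$. By (1) and the AM–GM inequality,
$$B(\theta)\le\Big((B^*)^{2/(L+1)}+\frac3{L+1}\Big)^{(L+1)/2}\le e^{3/2}B^*\le5B^*. \qquad∎$$

### A.3 Proof of Proposition 2

For the image of the unit ball under $W_\ell$, the quantity $w$ in Sudakov's inequality is
$$\mathbb E\|W_\ell^\top g\|\le\|W_\ell\|_F=\sqrt\nu\,\|W_\ell\|.$$
Hence $W_\ell$ maps any ball of radius $r'$ into a union of at most $\exp(C\nu/\tau^2)$ balls of radius $\tau\kappa\|W_\ell\|r'$. Adding a bias, applying $\sigma$ and applying $P$ are all 1-Lipschitz, so the whole layer has the same property. Induction on $k$ finishes the proof. ∎

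### A.4 Proof of Proposition 3

Let $s_0=(dp)^{-1/2}$ and $s_t=s_{t-1}/(2+\|T_t\|)$. The vectors $s_tu_t$ obey a recursion of the same form as the $u_t$. Its matrices have norm at most 1, because $s_t/s_i\le(2+\|T_t\|)^{-1}$ for $i<t$.

Append $\lceil\log(1/s_K)\rceil$ steps $u\mapsto\sigma(2u)$ acting on the final scalar. There are now $N\le3\log\Lambda$ steps, each of norm at most 2. The last scalar is $u_K[0]$ times a constant that is at least 1.

Let $L\ge4N$ and $m=\lfloor L/(2N)\rfloor\ge L/(4N)$. Give each step its own hidden coordinates, initially zero. Let $A$ write $s_0x$ into further coordinates, so that $\|A\|\le1$.

Assign the last $mN$ blocks to the steps in order, $m$ blocks each, and set the other blocks to zero. A block uses the weights and biases of its step divided by $\alpha m$, and its remaining rows and biases are zero. The coordinates that a step reads do not change during its $m$ blocks. These blocks therefore add exactly the value of the step.

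A readout with $\|v\|\le1$ and $b=-1$ gives the output. Finally,
$$\|\theta\|^2\le2+Nm\cdot\frac{4L}{m^2}\le2+16N^2. \qquad∎$$

### A.5 Proof of Proposition 4

Let $\|u\|_*=\|u\|$ in the locally connected case, and $\|u\|_*=\sum_j\|u[j]\|$ in the convolutional case. In the latter case, $\|Pu\|_*\le\|u\|_*$. If $w_q$ are the rows of a local matrix $W$, then Cauchy–Schwarz gives
$$\sum_q|u_q|\,\|w_q\|_*\le2\|W\|\,\|u\|_*. \tag{2}$$

For $0\le r\le R$, let $\mathcal G_r$ consist of the functions $x\mapsto u^\top(x_\ell(x)-x_\ell(0))$. Here $\|u\|_*\le1$, and $x_\ell$ is a hidden state of any ResNet with
$$\|A\|\le R,\qquad r_\ell:=\sum_{i\le\ell}\alpha\|W_i\|\le r.$$
Block $i$ is $(1+2\alpha\|W_i\|)$-Lipschitz, so
$$\|x_\ell(x)-x_\ell(0)\|\le G:=R\sqrt{dp}\,e^{2R}. \tag{3}$$
In particular, the functions in $\mathcal G_r$ are bounded by $G$.

Let $\mathcal H_r$ consist of the functions $\pm(\sigma(g+\beta)-\sigma(\beta))$ with $g\in\mathcal G_r$ and $\beta\in\mathbb R$. Clipping $\beta$ to $[-G,G]$ does not change such a function. Each choice of sign gives a class containing zero, so contraction yields
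$$\mathrm{Rad}(\mathcal H_r)\le2\,\mathrm{Rad}(\mathcal G_r)+4G/\sqrt n .$$

Unrolling the skip connections writes a member of $\mathcal G_r$ as
$$u_0^\top Ax+\sum_{i\le\ell}\alpha\,u_i^\top\big(\sigma(W_ix_{i-1}(x)+b_i)-\sigma(W_ix_{i-1}(0)+b_i)\big).$$
Each $u_i$ is $u$, or a power of $P$ applied to $u$, so $\|u_i\|_*\le1$. By (2), the $i$-th summand lies in $2(r_i-r_{i-1})\,\mathrm{conv}(\mathcal H_{r_{i-1}})$.

For fixed signs, the function $H(t)=\sup_{h\in\mathcal H_t}\frac1n\sum_i\xi_ih(x^{(i)})$ is nonnegative and nondecreasing. The summands therefore contribute at most $2\int_0^rH(t)\,dt$ to the signed average. The linear term has complexity at most $G/\sqrt n$. Taking expectations gives
$$\mathrm{Rad}(\mathcal G_r)\le\frac G{\sqrt n}+\int_0^r\Big(4\,\mathrm{Rad}(\mathcal G_t)+\frac{8G}{\sqrt n}\Big)dt .$$
By Grönwall's inequality, $\mathrm{Rad}(\mathcal G_R)\le(1+8R)e^{4R}G/\sqrt n$.

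If $\|\theta\|\le R$, then $\sum_\ell\alpha\|W_\ell\|\le R$ by Cauchy–Schwarz. Thus $f=Rg+f(0)$ with $g\in\mathcal G_R$. Clipping the constant $f(0)$ to $[-RG-1,RG+1]$ does not change $\bar f$. The clipped squared loss is 4-Lipschitz in $f$. Contraction and uniform convergence finish the proof. ∎

### A.6 Supporting Lemmas

**Lemma 1.** Given $n$ distinct points of $\{0,1\}^N$ with prescribed values in $[-1,1]$, there are $g\in[0,1]^N$ and a function
$$\phi(t)=\omega_0+\sum_{i=1}^n\omega_i\sigma(t-t_i),\qquad|\omega_i|\le4n^2,$$
such that $|\phi|\le1$ and $x\mapsto\phi(g^\top x)$ takes the prescribed values.

*Proof.* Choose $g$ uniformly. For distinct $x,x'$, the probability that $|g^\top(x-x')|<n^{-2}$ is at most $2n^{-2}$. There are fewer than $n^2/2$ pairs, so some $g$ separates them all by $n^{-2}$. Interpolate linearly between the projected points, and extend by constants. All slopes have absolute value at most $2n^2$. ∎

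**Lemma 2.** Suppose that a network of depth $L$ has $\|\theta^*\|\le R$, where $R\ge1$. Suppose also that $|f^*|\le2$ almost surely and $\mathbb E(f^*-y)^2\le1.5\epsilon$. Then its architecture, with depth $L$ and $\lambda=\epsilon/(10R^2)$, learns the task to accuracy $2\epsilon$ from $N$ samples, where

* $N=e^{CR}dp/\epsilon^2$ for ResNets, pooled or not;
* $N=(dp(2R)^L)^C/\epsilon^2$ for unpooled FFNets.

*Proof.* By Hoeffding's inequality, $f^*$ has training loss at most $1.6\epsilon$ with probability at least $19/20$. Every trained network then has $J(\theta)\le1.8\epsilon$. So it has $\|\theta\|\le5R$ and training loss at most $1.8\epsilon$, and clipping does not increase this loss. For ResNets, apply Proposition 4.

For an FFNet with $\|\theta\|\le5R$, we have $\bar f+1=\sigma(f+1)-\sigma(f-1)$. Hence $\bar f$ is the output of a program of weight at most $(dp(2R)^L)^C$. Apply Propositions 3 and 4. ∎

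## B Proof of Theorem 1

### B.1 Residual Networks

The following program computes $y$. One step computes $a=\sum_ii\,x[D]_{s+i}$ at site $D$. Then $D$ steps of norm 1 move this number to site 0. Three further steps compute, in order,

* $\sigma(a-i)$ and $\sigma(i-a)$ for $i=1,\dots,s$;
* $\sigma(z_i-|a-i|)$ for $i=1,\dots,s$;
* twice the sum of the last values, which is $2z_a=y+1$.

The weight is at most $3^pd^C$. By Proposition 3, at every depth $L\ge C\log Q$, some ResNet of norm at most $R=C\log Q$ computes $y$ exactly. By (1) and Definition 1, every trained ResNet has $\|\theta\|^2\le R^2+1$ and training loss at most $\lambda(R^2+1)\le\epsilon/2$. Proposition 4 gives part (a). ∎

### B.2 Feedforward Networks

We treat pooled and unpooled networks together.

**Step 1. Trained networks have small gain.** With probability at least $1-(n+1)^22^{-s}\ge1-2^{-d/4}$, the tables $z^{(i)}$ are distinct and nonzero. On this event, Lemma 1 gives $g$ and $\phi$ with $\phi(g^\top z^{(i)})=y^{(i)}$ and $\phi(0)=0$.

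We build an interpolating FFNet of any given depth $L$. Its first layer consists of the $n+1$ units of $\phi$, each reading the first $s$ channels of its own site. This layer has norm at most $\sqrt{(n+1)d}$. If $L=1$, the readout applies the coefficients $\omega_i$, multiplied by 3 in the pooled case.

If $L\ge2$, the second layer applies these coefficients and adds 1. Its norm is at most $4(n+1)^{5/2}$, and its preactivations are nonnegative. In the locally connected case, we use only site 0. We copy the resulting scalar through the remaining layers with weight 1, and subtract 1 in the readout.

In the convolutional case, each remaining layer is $W_\ell=P$, for which $\kappa\|W_\ell\|=1$. Since $\phi$ vanishes at all sites other than 0, the final state at site 0 is $1+\pi y^{(i)}$. Here $\pi=(P^t)_{00}$ for some $t\ge0$ determined by the architecture. We have $\pi\ge1/(3p)$, because
$$(P^{2m})_{00}=\sum_j(P^m)_{0j}^2\ge\frac1p,\qquad(P^{2m+1})_{00}\ge\frac13(P^{2m})_{00}.$$
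The readout subtracts 1 and divides by $\pi$.

In all cases, the gain is at most $Cpn^3\sqrt d$. By Proposition 1, every trained FFNet, for every $L$ and $\lambda$, satisfies
$$B(\theta)\le Cpn^3\sqrt d. \tag{4}$$

**Step 2. Small gain implies small correlation.** Let $k=\lfloor p/10\rfloor$, so that $4k<D$. Let $\xi_a=2z_a-1$. If $L\le k$, the output does not depend on $a$, and
$$\mathbb E[\bar fy]\le\mathbb E\Big|\frac1s\sum_a\xi_a\Big|\le s^{-1/2}.$$

Now let $L>k$. A unit in layer $k$ depends only on sites within distance $2k$ of its own, so it cannot depend on both $z$ and $a$. Consequently, $x_k(z,a)-x_k(z',a)$ does not depend on $a$.

Apply Proposition 2 to the inputs with $a=1$, taking $r=\sqrt d$ and $\tau=d^{-1/8}$. It partitions the tables into $M$ cells, with
$$\ln M\le Ckp\,d^{1/4}\le Cd^{3/4}.$$
The map from $x_k$ to $f$ has Lipschitz constant at most $\|v\|\prod_{\ell>k}(\kappa\|W_\ell\|)$. So for $z,z'$ in the same cell, and for every $a$,
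$$|\bar f(z,a)-\bar f(z',a)|\le\Delta:=2\sqrt d\;d^{-k/8}B(\theta).$$
Choose a representative $z'$ in each cell, and form the vector $w=(\bar f(z',a))_a\in[-1,1]^s$. By Massart's lemma,
$$\mathbb E[\bar fy]\le\Delta+\frac1s\,\mathbb E\max_ww^\top\xi\le\Delta+\sqrt{\frac{2\ln M}s}\le\Delta+Cd^{-1/8}.$$

**Step 3. Summary.** Since $k\ge p/11$ and $p\ge1000$, inequality (4) gives
$$\Delta\le Cd^{\,5/4+3p/1000-p/88}\le C/d.$$
At every depth, the risk is therefore at least $1-2\,\mathbb E[\bar fy]\ge1-Cd^{-1/8}$. ∎

### B.3 Blocks with Two Matrices

Theorem 1(a) also holds for the blocks $x_\ell=x_{\ell-1}+V_\ell\sigma(W_\ell x_{\ell-1}+b_\ell)$, where $V_\ell$ acts on each site separately and is penalized.

Suppose that step $t$ has $m_t$ units, counted at one site. In A.4, divide $s_t$ by a further $\sqrt{m_t}$, and implement the step by one block with $V_\ell=m_t^{-1/2}I$. The program in B.1 has $\prod_tm_t\le d^2$, so we obtain $\|\theta^*\|^2\le C\log Q$.

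In A.5, replace $\alpha\|W_\ell\|$ by $\|V_\ell\|\|W_\ell\|$. These numbers sum to at most $R^2$, so the same argument, run for $r\le R^2$, gives Proposition 4 with $e^{CR^2}$ in place of $e^{CR}$. The proof in B.1 now applies.

## C Proof of Theorem 2

**Step 1. The norm of the trained ResNet.** Apply Lemma 1 to the distinct training inputs, giving each its mean label. Then $\phi(g^\top x)$ minimizes the training loss among all functions.

A program accumulates $g^\top x/\sqrt d$ by visiting the sites $p-1,\dots,0$, in $p$ steps of norm at most $\sqrt2$. Two more steps compute $1+\phi$. The weight is at most $Q^C$. By Proposition 3 and (1), the trained ResNet has $\|\theta\|\le R:=C\log Q$.

**Step 2. Parallel iteration.** Let $h_\ell=\sigma(W_\ell x_{\ell-1}+b_\ell)$, and let $h_\ell^{(0)}$ be its value at the zero input. Define
$$h_\ell^{(t)}=\sigma\Big(W_\ell\Big(Ax+\alpha\sum_{i<\ell}h_i^{(t-1)}\Big)+b_\ell\Big).$$
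Put $\mu_\ell=\alpha\|W_\ell\|_{\rm op}$ and $e_\ell^{(t)}=\alpha\|h_\ell^{(t)}-h_\ell\|$. With $G$ as in (3),
$$\sum_\ell\mu_\ell\le2R,\qquad e_\ell^{(0)}\le\mu_\ell G,\qquad e_\ell^{(t)}\le\mu_\ell\sum_{i<\ell}e_i^{(t-1)}.$$
Iterating the last inequality gives
$$\sum_\ell e_\ell^{(t)}\le2RG\sum_{\ell_1<\dots<\ell_t}\mu_{\ell_1}\cdots\mu_{\ell_t}\le2RG\,\frac{(2R)^t}{t!}.$$
The last fraction is at most $2^{-t}$ once $t\ge4eR$. Hence, for some $T=O(\log Q)$ depending only on $Q$, the function
$$F=v^\top\Big(Ax+\alpha\sum_\ell h_\ell^{(T)}\Big)[0]+b$$
is within $\epsilon/8$ of $f$ on every input. In particular, $\mathbb E(\bar F-y)^2\le1.5\epsilon$.

**Step 3. The iteration is an FFNet.** Let layer $t$ hold $(x,h_1^{(t)},\dots,h_L^{(t)})$. The input is nonnegative, so it passes through $\sigma$ unchanged. The constants $h_\ell^{(0)}$ go into the first bias. In the convolutional case, they are the same at all sites.

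Each layer is local and of the same type as the ResNet. Its squared norm is at most
$$dp+\sum_\ell\|W_\ell A\|^2+\sum_\ell(\ell-1)\alpha^2\|W_\ell\|^2\le dp+R^4+R^2.$$
One more layer, of squared norm at most $2(R^4+R^2)$, computes $\sigma(F\pm1)$, and the readout gives $\bar F$. Since $p\le\log Q$, this FFNet has depth $K=T+1$ and norm at most $(d\log Q)^C$. Lemma 2 finishes the proof. ∎

## D Proof of Theorem 3

**Step 1. The gain of the trained FFNet.** For each $m\ge1$, we build a tree with $m$ levels of edges, whose nodes have positions in $\mathbb Z$. The root is at 0, and each edge changes the position by at most 1. The leaves occupy exactly the positions in $[-m,m]$, possibly with repetitions. Let $E(m)$ be the product, over the levels, of the number of edges.

For $m=1$, use three edges. For $m\ge2$, take two copies of the tree for $\lceil m/2\rceil$, centered at $\pm\lfloor m/2\rfloor$. Join their roots to a new root at 0 by two paths of length $\lfloor m/2\rfloor$. Then $E(m)=2^mE(\lceil m/2\rceil)$. Since $\lceil m/2\rceil\le2m/3$, induction gives $E(m)\le8^m$.

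An FFNet of depth $L$ depends only on the sites within distance $m=\min(L,p)$ of site 0. Apply Lemma 1 to the distinct restrictions of the training inputs to these sites, giving each its mean label. No FFNet of depth $L$ has smaller training loss than the resulting function $\phi(g^\top x)$.

To realize this function, place a unit at each internal node of the tree, at the site given by its position modulo $p$. For each visible site $j$, give one leaf edge at that site the weight vector $g[j]$. Give the other leaf edges weight zero, and all remaining edges weight 1. All values are nonnegative, so the root receives $g^\top x$.

Replace the root by at most $n$ copies, with biases $-t_i$. The norms of these $m$ layers have product at most $\sqrt{nd\,8^m}$. Apply the coefficients $\omega_i$ and pad to depth $L$, as in B.2. By Proposition 1, the trained FFNet has gain at most
$$B:=20n^3\sqrt{d\,8^p}\le Q^C.$$
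Rescale it so that $\|W_\ell\|\le1$ and $\|v\|\le B$.

**Step 2. Few states remain.** Let $k=\lceil C_1\log Q\rceil$, with $C_1$ chosen below. If $L\le k$, then $\bar f$ is the output of a program of weight $Q^C$, and Proposition 3 and Lemma 2 finish the proof.

Otherwise $\bar f=\Phi(x_k)$, where $\Phi$ is $B$-Lipschitz and takes values in $[-1,1]$. By Proposition 2 with $\tau=1/2$, there are centers $c_1,\dots,c_M$, with $M\le2^{C_2k}$, such that each state $x_k$ is within $\eta=2^{-k}\sqrt{dp}$ of a center $c(x)$. The constant $C_2$ does not depend on $C_1$. Set
$$q=\lceil8C_2\rceil+8,\qquad N=\lceil32/\epsilon\rceil,\qquad\delta=\frac1{NB},\qquad\rho=2^{-k/2}.$$
Choose the absolute constant $C_1$ so large that $3\rho/\delta\le2^{-k/4}$, $\eta\le\delta$ and $4q\eta/\rho\le1/N$.

**Step 3. Projection to constant dimension.** We use a random projection, as in embedding theorems for sets of finite box dimension [21]. Let $\Gamma$ have $q$ independent rows, each standard Gaussian in the span of the centers. Each of the following properties fails with probability at most $1/4$:

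1. $\|\Gamma(c_i-c_j)\|_1\ge3\rho$ whenever $\|c_i-c_j\|\ge\delta$;
2. $\|\Gamma\|_F^2\le4qM$;
3. $\mathbb E_x\|\Gamma(x_k-c(x))\|_1\le4q\eta$.

For the first, the failure probability is at most $M^2(3\rho/\delta)^q\le2^{-2k}$. The other two follow from Markov's inequality.

Fix a $\Gamma$ with all three properties. Call $x$ *good* if $\|\Gamma(x_k-c(x))\|_1\le\rho$. By property 3, $x$ is good with probability at least $1-1/N$.

**Step 4. The lookup table.** Define
$$\beta_i=\sigma\Big(2-\frac{\|\Gamma x_k-\Gamma c_i\|_1}{\rho}\Big),\qquad F=-1+\frac1N\sum_{t=1}^{2N}\min\Big\{1,\sum_{i:\ \Phi(c_i)\ge-1+t/N}\beta_i\Big\}.$$
We always have $|F|\le1$.

Suppose that $x$ is good. Then $\beta_i\ge1$ for the center $c_i=c(x)$. If $\beta_i>0$, then $\|\Gamma(c_i-c(x))\|_1<3\rho$, and property 1 gives $|\Phi(c_i)-\Phi(c(x))|<1/N$. Hence the $t$-th minimum equals 1 when $-1+t/N\le\Phi(c(x))$, and equals 0 when $-1+t/N\ge\Phi(c(x))+1/N$. It follows that
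$$|F-\bar f|\le\frac1N+B\eta\le\frac2N.$$
Including the inputs that are not good, $\mathbb E|F-\bar f|\le4/N$. Therefore $\mathbb E(F-y)^2\le\epsilon+16/N\le1.5\epsilon$.

**Step 5. Summary.** The following program computes $F$.

* The first $k$ steps are the layers of the FFNet, each of norm at most 1.
* The next $p$ steps visit the sites $p-1,\dots,0$ and accumulate $\Gamma x_k/\sqrt{4qM}$ plus a constant. Large biases keep all their preactivations positive. Each step has norm at most $\sqrt{q+1}$.
* Four steps at site 0 compute the positive and negative parts of each $\Gamma x_k-\Gamma c_i$, then the $\beta_i$, then the minima through $\min\{1,u\}=1-\sigma(1-u)$, and finally $F+1$. Each has at most $Q^C$ entries, of size at most $Q^C$.

The weight is at most $dp\,3^kC^pQ^C$, which is polynomial in $Q$. Proposition 3 and Lemma 2 finish the proof. ∎

## E Proof of Theorem 4

Appendix B.2 proves the lower bound. For the upper bound, let $\Pi$ denote averaging over all sites. Every site of $\Pi x$ holds $(z,e_a)/p$.

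Remove the transport steps from the program in B.1, and multiply the weights that read the input by $p$. This gives a convolutional program of weight $d^C$ that computes $y$ from $\Pi x$. By Proposition 3, it is computed by a ResNet of depth $L$ and norm at most $R=C\log d$, whose first $t=\lceil L/2\rceil$ blocks are zero.

Use the same weights in a pooled ResNet $f^*$. On the input $\Pi x$, every hidden state is constant across the sites. Pooling then has no effect, so $f^*(\Pi x)=y$.

The nonconstant eigenvectors of $P$ have eigenvalues $1-\frac43\sin^2(\pi j/p)$, for $j=1,\dots,p-1$. These have absolute value at most $e^{-1/p^2}$, so $\|P^t-\Pi\|_{\rm op}\le e^{-t/p^2}$.

After $t$ blocks, the states on the inputs $x$ and $\Pi x$ are $P^tAx$ and $\Pi Ax$. The rest of the network is $Re^{2R}$-Lipschitz. Therefore
$$|f^*(x)-y|\le R^2\sqrt{dp}\;e^{2R-L/(2p^2)}\le\epsilon$$
whenever $L\ge Cp^2\log(d/\epsilon)$. Lemma 2 finishes the proof. ∎
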